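# Smooth Polyak-Łojasiewicz Games with Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu et al. analyze gradient descent-ascent (GDA) over probability measures under two hypotheses, Wasserstein smoothness and the Polyak-Łojasiewicz (PL) inequality, in order to compute mixed Nash equilibria. We ask whether the hypotheses are compatible with this goal: *Can a smooth two-sided PL game have only mixed equilibria?* If the PL inequality is required at every measure, it cannot. On the torus such a game is constant, and on $\mathbb R^d$ it has a pure equilibrium. Our main result is that the answer changes when the inequality is required only at densities bounded by $M$. Every $C^2$ zero-sum game on the torus has an arbitrarily accurate regularization that is smooth on the whole Wasserstein space, is two-sided PL on this class, and has a unique equilibrium with positive densities. Explicit transport steps preserve the class, so noiseless GDA converges linearly from all bounded initial densities. For translation-invariant objectives minimized only by the uniform measure, the best possible condition number is $\Theta_d(M)$.

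## 1 Introduction

A continuous zero-sum game may have no pure Nash equilibrium (NE), which is the reason for lifting it to probability measures. Liu et al. [12] solve the lifted game by *variational transport*: each player maximizes a variational form to obtain a potential, then pushes its particles along the gradient of that potential. Their linear rate assumes that the objective is smooth in the Wasserstein space and PL for both players.

Each hypothesis is easy to satisfy separately. Smooth kernel energies are smooth, and entropy-regularized games, the example in [12], are PL. However, the entropy is infinite at every configuration of particles. Some smoothness is needed for a stable particle scheme, so one would like to know how much of the PL property can coexist with it.

We make three contributions. (1) The global forms of the two hypotheses force a pure equilibrium (Theorem 4.1). (2) After one change in the variational formula for the entropy, every $C^2$ game becomes globally smooth and PL on an invariant class of bounded densities (Theorem 4.2). Variational transport then converges linearly to a mixed equilibrium (Theorem 4.3). (3) For translation-invariant objectives, the linear dependence of the smoothness constant on the density bound is optimal. The regularity of our potentials is optimal as well (Theorem 4.5).

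**Related work.** Finite-dimensional PL games are treated in [17, 20], and our Lyapunov function follows [20]. Global convergence for entropy-regularized games is known for two-timescale dynamics driven by diffusion [13, 14]. Mollifying the entropy gives smooth objectives and deterministic particle methods [2, 19]. For kernel discrepancies, [3] proves exponential convergence for the Coulomb kernel, whose energy is not smooth, and local polynomial rates for more regular Riesz kernels.

Our regularizer combines two known devices. One is the Moreau envelope of the entropy [9, 11]. The other is the Lasry-Lions smoothing [10] of $\mathcal W_2^2$, studied by Bertucci and Lions [1] and by Gallouët, Natale and Todeschi [5]. Proposition 3.2 and Lemma A.2 are periodic, entropic variants of results in [1, 5, 7]. The new ingredients are the PL inequality and the invariant class.

The closest earlier inequality is due to Mérigot, Santambrogio and Sarrazin [16]. They prove a PL inequality for $\mathcal W_2^2$ on separated point clouds, with an additive error. Ours has no additive error, which is what a linear rate requires. We know of no earlier globally smooth objective, with a unique minimizer having a density, for which gradient descent is shown to converge linearly from every bounded density.

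**Notations.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal M=\mathcal P(\mathbb T^d)$. The uniform measure is $\lambda$, and unmarked integrals are against $\lambda$. We set $H(\mu)=\mathrm{KL}(\mu\|\lambda)$ and $\mathcal D_M=\{\mu\in\mathcal M:\mu\le M\lambda\}$. Functions on $\mathbb T^d$ are identified with periodic functions. For a random vector in $\mathbb R^d$, $X\sim\mu$ means that $X$ modulo $\mathbb Z^d$ has law $\mu$, and then $H(X)=H(\mu)$. Finally, $\|X\|^2=\mathbb E|X|^2$ and $\operatorname{osc}V=\max V-\min V$.

## 2 Problem Formulation

### 2.1 Smoothness and the PL Condition on a Class of Strategies

We study $\min_{\mu\in\mathcal M}\max_{\nu\in\mathcal M}F(\mu,\nu)$. A functional $\Phi$ is *differentiable* if at each $\mu$ there is a field $\nabla\Phi(\mu)\in L^2(\mu;\mathbb R^d)$ such that, for all smooth test functions $\varphi$,
$$\frac{d}{dt}\Phi\big((\mathrm{id}+t\nabla\varphi)_\sharp\mu\big)\Big|_{t=0}=\int\nabla\Phi(\mu)\cdot\nabla\varphi\,d\mu .$$

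**Definition 2.1 (Smoothness).** $\Phi$ is $L$-smooth if, for all $\mu,\mu'\in\mathcal M$ and all $X\sim\mu$, $X'\sim\mu'$,
$$\big|\Phi(\mu')-\Phi(\mu)-\mathbb E[\nabla\Phi(\mu)(X)\cdot(X'-X)]\big|\le \tfrac L2\|X'-X\|^2 .\tag{2.1}$$

This bound is required along all couplings, so it includes the geodesic bounds used in [12]. As for any function on a Hilbert space, it implies
$$\|\nabla\Phi(\mu)(X)-\nabla\Phi(\mu')(X')\|\le L\|X-X'\|.\tag{2.2}$$

**Definition 2.2 (PL condition on a class).** $\Phi$ is $\xi$-PL on $\mathcal D\subseteq\mathcal M$ if
$$\|\nabla\Phi(\mu)\|_{L^2(\mu)}^2\ge2\xi\big(\Phi(\mu)-\inf_{\mathcal M}\Phi\big)\qquad\text{for all }\mu\in\mathcal D.$$
The game is two-sided $\xi$-PL on $\mathcal D$ if all the functionals $F(\cdot,\nu)$ and $-F(\mu,\cdot)$ are. The assumption in [12] is the case $\mathcal D=\mathcal M$.

### 2.2 Measurement of Solutions

Let $G(\mu)=\max_\nu F(\mu,\nu)$. We measure progress by
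$$\mathcal E(\mu,\nu)=[G(\mu)-\min G]+[G(\mu)-F(\mu,\nu)].$$
For an underlying payoff $k(x,y)$, we measure accuracy by the duality gap
$$\mathrm{Gap}(\mu,\nu)=\max_y\int k(x,y)\,d\mu(x)-\min_x\int k(x,y)\,d\nu(y).$$

## 3 Variational Transport with a Smooth Entropy

### 3.1 The Variational Form

For a periodic function $f$ and $s>0$, let
$$f^s(z)=\max_x\Big\{f(x)-\frac{|x-z|^2}{2s}\Big\}.$$
Let $\mathcal F_h$ be the class of periodic functions with $h$-Lipschitz gradient. We define
$$R(\mu)=\sup_{f\in\mathcal F_h}\Big\{\int f\,d\mu-\tau\log\int e^{f^\varepsilon/\tau}\Big\},\tag{3.1}$$
$$F(\mu,\nu)=\iint k\,d\mu\,d\nu+R(\mu)-R(\nu).\tag{3.2}$$
With $f$ in place of $f^\varepsilon$ and $h=\infty$, (3.1) would be the Donsker-Varadhan formula for $\tau H$. The functional $R$ is convex and translation invariant. Since $f^\varepsilon\ge f$ and $f^\varepsilon\ge\max f-d/(8\varepsilon)$,
$$0\le R\le\min\{\tau H,\ d/(8\varepsilon)\}.\tag{3.3}$$

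**Assumption 3.1.** The payoff $k\in C^2(\mathbb T^d\times\mathbb T^d)$ satisfies $\|\nabla^2k\|_{\rm op}\le\ell$ and $\operatorname{osc}k\le\omega$. The parameters $\tau,\varepsilon>0$ satisfy $\varepsilon\ell\le1/2$, and
$$M\ge3B,\qquad \varepsilon h\ge C_0d^3BM,\qquad\text{where } B=\exp\Big(\frac d{8\varepsilon\tau}+2d\varepsilon\ell\Big),\quad C_0=2\cdot10^7 .$$

This can be arranged for every $C^2$ payoff and every $\tau>0$. It is in force whenever we discuss (3.1) or (3.2).

We call $V\in C^2(\mathbb T^d)$ *admissible* if $\|\nabla^2V\|_{\rm op}\le\ell$ and $\operatorname{osc}V\le\omega$. Up to a constant, each player minimizes
$$\Phi_V(\mu)=\int V\,d\mu+R(\mu)$$
for an admissible $V$ determined by the opponent.

**Proposition 3.2 (Global smoothness).** For every $\mu\in\mathcal M$, (3.1) has a maximizer $f_\mu$. For all $X\sim\mu$ and $X'\sim\mu'$,
$$-\frac h2\|X'-X\|^2\le R(\mu')-R(\mu)-\mathbb E[\nabla f_\mu(X)\cdot(X'-X)]\le\frac1{2\varepsilon}\|X'-X\|^2 .$$
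In particular, $\Phi_V$ is $(h+\ell)$-smooth, with gradient $\nabla f_\mu+\nabla V$.

*Proof.* Given in §A.2. □

### 3.2 The Algorithm

One transport step is
$$\mathrm{Push}(\mu,V,\eta)=\big(\mathrm{id}-\eta\nabla(f_\mu+V)\big)_\sharp\mu.$$
The following is the multi-step scheme of [12], with the variational problem solved exactly.

> **Algorithm 1.** Input: $\mu_0,\nu_0$, stepsizes $\eta^\mu,\eta^\nu$, and an integer $K$. For $n=0,1,\dots$:
> 1. Set $\mu_{n+1}=\mathrm{Push}\big(\mu_n,\int k(\cdot,y)\,d\nu_n(y),\eta^\mu\big)$.
> 2. Obtain $\nu_{n+1}$ from $\nu_n$ by $K$ applications of $\mathrm{Push}\big(\cdot,-\int k(x,\cdot)\,d\mu_{n+1}(x),\eta^\nu\big)$.

A PL inequality on a class is useful only if the iterates stay in that class. Here they are drawn into it.

**Proposition 3.3 (Maximum principle).** Let $V$ be admissible, $0<\eta\le\varepsilon/(3d)$ and $A\ge3B$. If $\mu\in\mathcal D_A$, then $\mathrm{Push}(\mu,V,\eta)\in\mathcal D_{A/(1+\eta/\varepsilon)}$.

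*Proof.* Given in §A.3. □

## 4 Main Results

### 4.1 The Global PL Condition Forces Pure Equilibria

**Theorem 4.1.** (i) A continuous differentiable functional that is PL on all of $\mathcal P(\mathbb T^d)$ is constant.

(ii) Let $F$ be differentiable in each argument and two-sided PL on all of $\mathcal P_2(\mathbb R^d)$. Suppose that $(x,y)\mapsto F(\delta_x,\delta_y)$ has a Lipschitz gradient. Then $F$ has an NE of the form $(\delta_{x^*},\delta_{y^*})$.

*Proof.* Given in §D.1. □

In the periodic setting of [12], a PL game therefore does not depend on $\nu$, and a two-sided PL game is constant.

### 4.2 The PL Condition on Bounded Densities

**Theorem 4.2.** Under Assumption 3.1, define $\xi$ by
$$\frac1\xi=4\varepsilon+\frac{e^{\omega/\tau}}{2\tau}.$$
For every admissible $V$, the functional $\Phi_V$ is $\xi$-PL on $\mathcal D_M$. It has a unique minimizer $\mu_V$, whose density is continuous and positive, and
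$$\Phi_V(\mu)-\Phi_V(\mu_V)\ge\tfrac\xi4\mathcal W_2^2(\mu,\mu_V)\qquad\text{for all }\mu\in\mathcal M.\tag{4.1}$$
Consequently, (3.2) is two-sided $\xi$-PL on $\mathcal D_M$. It has a unique NE $(\mu^*,\nu^*)$, both strategies have positive densities, and
$$\mathrm{Gap}(\mu^*,\nu^*)\le d\tau\big(1+\log(1+\ell/\tau)\big).\tag{4.2}$$

*Proof.* Given in §B. □

The constant $\xi$ does not depend on $M$ or $h$. It is at least $\min\{1/(8\varepsilon),\tau e^{-\omega/\tau}\}$, and the second term is, up to an absolute factor, the standard PL constant for the entropy itself.

The difficulty is the following. Duality couples $X\sim\mu$ to a random destination $Z$. The suboptimality depends on the whole displacement, whereas the gradient sees only $\mathbb E[Z\mid X]$. We must bound the conditional variance of $Z$ by the squared gradient. The variance vanishes when the relevant optimal map has a small enough Lipschitz constant (compare [1, Proposition 3.1]), but a density bound gives no such control. Lemma B.2 obtains the estimate from the density bound alone.

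### 4.3 Linear Convergence to the Mixed Equilibrium

**Theorem 4.3.** Under Assumption 3.1, run Algorithm 1 with
$$\eta^\nu=\frac{\varepsilon}{3d},\qquad\eta^\mu=\min\Big\{\eta^\nu,\frac{\xi}{24\ell^2}\Big\},\qquad K\ge\frac3{\xi\eta^\nu}.$$
Let $\mu_0,\nu_0\in\mathcal D_A$ for any $A\ge M$, and put $n_0=\lceil\log(A/M)/\log(1+\eta^\mu/\varepsilon)\rceil$. For all $n\ge n_0$,
$$\frac\xi{12}\big[\mathcal W_2^2(\mu_n,\mu^*)+\mathcal W_2^2(\nu_n,\nu^*)\big]\le\mathcal E(\mu_n,\nu_n)\le\Big(2\omega+\frac d{4\varepsilon}\Big)(1-\xi\eta^\mu)^{n-n_0}.$$

The initial densities may be discontinuous and may vanish on open sets. Global smoothness transfers the result to a fixed set of particles, with no noise or resampling.

**Corollary 4.4.** Start both players from the uniform measure on a regular grid of $N$ points. There is $c>0$, independent of $N$, such that for some $n=\mathcal O(\log N)$,
$$\mathcal W_2(\mu_n,\mu^*)+\mathcal W_2(\nu_n,\nu^*)=\mathcal O(N^{-c}).$$

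*Proof.* Both statements are proved in §C. □

These are bounds on iterations. We do not analyze the cost of solving (3.1). Our $h$ is exponential in $d/(\varepsilon\tau)$, so the exponent $c$ can be very small.

### 4.4 The Optimal Condition Number

We call $\Phi$ an *$(M,L,\xi)$-objective* if it is $L$-smooth, has $\lambda$ as its unique minimizer, is $\xi$-PL on $\mathcal D_M$, and has a gradient step of some size $\eta\in(0,1/L]$ that maps $\mathcal D_M$ into itself.

**Theorem 4.5.** Let $M\ge4$.

(i) There is a translation-invariant $(M,L,\xi)$-objective with $L/\xi\le6C_0d^3M$.

(ii) Every translation-invariant $(M,L,\xi)$-objective has $L/\xi\ge(M-1)/2$. Without translation invariance, $L/\xi\ge(M^{1/d}-1)/2$.

(iii) No $(M,L,\xi)$-objective has the form $\sup_{f\in\mathcal G}\{\int f\,d\mu-\Phi^*(f)\}$ with $\mathcal G\subseteq C^2(\mathbb T^d)$ and $\{\nabla^2f:f\in\mathcal G\}$ bounded and equicontinuous.

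*Proof.* Given in §D.2. □

Part (iii) shows that the bounded Hessians in (3.1) cannot be given any common modulus of continuity. It rules out, for example, squared maximum mean discrepancies with smooth kernels. For $d\ge2$, we have not determined the optimal exponent of $M$ without translation invariance.

## A Properties of the Regularizer

Throughout the appendices, $\theta=1/(1+\varepsilon h)$. Thus $h\theta=(1-\theta)/\varepsilon$ and $\theta\le1/(C_0d^3BM)$.

### A.1 The Optimal Coupling

We first record the standard optimality condition for the proximal step of [9], proved by the method of [6].

**Lemma A.1.** Let $\pi\in\mathcal M$ and $s>0$. There is a periodic $w$, with $w+|\cdot|^2/(2s)$ convex and $\int e^{w/\tau}=1$, with the following property. Every minimizer of $\|Y-Z\|^2/(2s)+\tau H(Z)$ over pairs with $Y\sim\pi$ satisfies $Z\sim e^{w/\tau}\lambda$ and $Y=Z+s\nabla w(Z)$ almost surely.

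*Proof.* Maximize $\int\varphi\,d\pi-\tau\log\int e^{\varphi^s/\tau}$ over continuous periodic $\varphi$. Replacing $\varphi$ by $\min_z\{\varphi^s(z)+|\cdot-z|^2/(2s)\}$ does not decrease $\varphi$ and preserves $\varphi^s$. These replacements are uniformly Lipschitz, so a maximizer exists. Add a constant so that $w=\varphi^s$ satisfies $\int e^{w/\tau}=1$, and put $\rho=e^{w/\tau}\lambda$.

Wherever $w$ is differentiable, the maximum defining $w(z)$ is attained only at $z+s\nabla w(z)$. Differentiating the objective along $\varphi+t\chi$, for continuous $\chi$, therefore gives $(\mathrm{id}+s\nabla w)_\sharp\rho=\pi$. For any pair with $Y\sim\pi$,
$$\frac{\|Y-Z\|^2}{2s}+\tau H(Z)\ge\mathbb E\varphi(Y)-\mathbb Ew(Z)+\tau H(Z)\ge\int\varphi\,d\pi .$$
Both inequalities are equalities exactly when $Z\sim\rho$ and $Y=Z+s\nabla w(Z)$. We have just shown that such a pair is feasible. □

Next we prove a weak duality bound. Let $X\sim\mu$ be measurable with respect to a $\sigma$-algebra $\mathcal A$. For a square-integrable $Z$, put $m=\mathbb E[Z\mid\mathcal A]$ and $\zeta=Z-m$. For $f\in\mathcal F_h$,
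$$\begin{aligned}\tau\log\int e^{f^\varepsilon/\tau}+\tau H(Z)&\ge\mathbb Ef^\varepsilon(Z)\ge\mathbb Ef(X+\theta\zeta)-\frac{\|X+\theta\zeta-Z\|^2}{2\varepsilon}\\&\ge\mathbb Ef(X)-\frac{h\theta^2}2\|\zeta\|^2-\frac{\|X-m\|^2+(1-\theta)^2\|\zeta\|^2}{2\varepsilon}.\end{aligned}$$
Since $h\theta^2=\theta(1-\theta)/\varepsilon$, this gives
$$R(\mu)\le\frac{\|X-m\|^2+(1-\theta)\|\zeta\|^2}{2\varepsilon}+\tau H(Z).\tag{A.1}$$

**Lemma A.2.** For every $\mu\in\mathcal M$, some pair $(X,Z)$ attains equality in (A.1) with $\mathcal A=\sigma(X)$. It has the following properties.

(a) $Z$ has a density $\rho$ with $B_0^{-1}\le\rho\le B_0$, where $B_0=e^{d/(8\varepsilon\tau)}$.

(b) The function $\psi=|\cdot|^2/2+\varepsilon\tau\log\rho$ is $\theta$-strongly convex, and $\nabla\psi(Z)=X+\theta\zeta$ almost surely.

(c) Its conjugate $u=\psi^*$ satisfies, almost surely,
$$\nabla u(X+r\theta\zeta)=m+r\zeta\qquad\text{for all }r\in[0,1].\tag{A.2}$$

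(d) The function $f_\mu=(|\cdot|^2/2-u)/\varepsilon$ maximizes (3.1).

*Proof.* Put $U=Z-X$ and $\bar U=\mathbb E[U\mid X]$. The right side of (A.1) equals
$$\frac{(1-\theta)\|U\|^2+\theta\|\bar U\|^2}{2\varepsilon}+\tau H(X+U).$$
Minimize it over laws of $(X,U)$ on $\mathbb T^d\times\mathbb R^d$ with first marginal $\mu$. Sublevel sets have bounded second moments and are tight. Each term is lower semicontinuous on them, because $\|\bar U\|^2=\sup_c\mathbb E[2c(X)\cdot U-|c(X)|^2]$ over continuous fields $c$. Hence a minimizer exists.

Mix the minimizer with a small multiple of a competitor $(X,U')$. The conditional mean is affine in the mixture and $H$ is convex. Therefore the minimizer also minimizes
$$\frac1{2\varepsilon}\mathbb E\big[(1-\theta)|U'|^2+2\theta\bar U\cdot U'\big]+\tau H(X+U').$$
Up to a constant, this is the cost in Lemma A.1 with $s=\varepsilon/(1-\theta)$ and $Y=X-\theta\bar U/(1-\theta)$. Every competitor in that lemma is available here, by drawing its displacement conditionally on $Y$. So $\rho=e^{w/\tau}$ and $Y=Z+s\nabla w(Z)$, which gives (b).

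At a maximum point $z_0$ of $w$, semiconvexity gives $w(z)\ge w(z_0)-|z-z_0|^2/(2\varepsilon)$. Thus $\operatorname{osc}w\le d/(8\varepsilon)$, which gives (a).

Consider the set of points at which the convex function $\psi-\theta|\cdot|^2/2$ has $X-\theta m$ as a subgradient. This set is closed and convex, depends only on $X$, and contains $Z$ almost surely. It therefore contains $m$ and the segment from $m$ to $Z$. Hence $X+r\theta\zeta\in\partial\psi(m+r\zeta)$, which is (c).

The function $f_\mu=\min_z\{w(z)+|\cdot-z|^2/(2\varepsilon)\}$ is periodic. From $0\preceq\nabla^2u\preceq I/\theta$ we get $-hI\preceq\nabla^2f_\mu\preceq I/\varepsilon$, so $f_\mu\in\mathcal F_h$. From $u^*=\psi$ we get $f_\mu^\varepsilon=w$. For $f=f_\mu$, the three inequalities leading to (A.1) are equalities, by $\rho=e^{w/\tau}$, (b) and (c) respectively. This proves (d) and equality in (A.1). □

Let $v(x)=\mathbb E[|\zeta|^2\mid X=x]$. We set $v=0$ outside a set of full $\mu$-measure on which the statements above hold conditionally. By (A.2), $m=\nabla u(X)$, and
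$$\nabla^2u(x)\text{ has the eigenvalue }1/\theta\text{ at almost every }x\text{ with }v(x)>0.\tag{A.3}$$

### A.2 Proof of Proposition 3.2

Any maximizer $f_\mu$ satisfies $R(\mu')-R(\mu)\ge\mathbb E[f_\mu(X')-f_\mu(X)]$, which gives the lower bound.

For the upper bound, draw $Z$ given $X$ as in Lemma A.2, conditionally independently of $X'$. Applying (A.1) to $X'$ with $\mathcal A=\sigma(X,X')$ gives
$$R(\mu')-R(\mu)\le\frac{\|X'-m\|^2-\|X-m\|^2}{2\varepsilon}.$$
This is the claim, because $(X-m)/\varepsilon=\nabla f_\mu(X)$ for the maximizer in Lemma A.2. The two bounds also show that all maximizers have the same gradient $\mu$-almost everywhere. □

### A.3 Proof of Proposition 3.3

Let $p\le A$ be the density of $\mu$. Put $\beta=\eta/\varepsilon$ and $c=1-(1+\varepsilon\ell)\beta$, so that $c^d\ge1-3d\beta/2\ge1/2$. The map $T=\mathrm{id}-\eta\nabla(f_\mu+V)$ is a Lipschitz gradient with $\nabla T\succeq cI+\beta\nabla^2u$. It is therefore a bi-Lipschitz homeomorphism of the torus, and the new density is $p'(Tx)=p(x)/\det\nabla T(x)$.

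Where $v>0$, (A.3) gives
$$\det\nabla T\ge c^d(1+\beta/\theta)\ge1-\frac{3d\beta}2+\frac\beta{2\theta}\ge1+\beta.$$

Where $v=0$, we have $Z=\nabla u(X)$. For Borel sets $E\subseteq\{v=0\}$, the area formula gives
$$\mu(E)\le B_0\lambda(\nabla u(E))\le B_0\int_E\det\nabla^2u.$$
So $p\le B_0\det\nabla^2u$ almost everywhere on $\{v=0\}$. As in [15], we apply Minkowski's determinant inequality. Since $A/B_0\ge e^{1+2d\varepsilon\ell}$, at points with $p(x)>0$ it gives
$$p'(Tx)^{-1/d}\ge cA^{-1/d}+\beta B_0^{-1/d}\ge A^{-1/d}\big(c+\beta e^{1/d+2\varepsilon\ell}\big)\ge A^{-1/d}(1+\beta/d).$$
In both cases $p'\le A/(1+\beta)$. □

## B Proof of Theorem 4.2

Fix an admissible $V$ and a measure $\mu$, and keep the notation of Lemma A.2. Put
$$u_0=|\cdot|^2/2+\varepsilon V,\qquad S=\nabla u_0,\qquad g=u-u_0,\qquad q=\nabla\psi-S^{-1}.$$
Then $\frac12I\preceq\nabla S\preceq\frac32I$ and $\det\nabla S\ge e^{-2d\varepsilon\ell}$. Both $g$ and $q$ are periodic, $\nabla^2g\succeq-\frac32I$, and $\nabla\Phi_V(\mu)=-\nabla g/\varepsilon$.

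Let $\gamma=\|\nabla\Phi_V(\mu)\|_{L^2(\mu)}$ and $D=\|Z-S(X)\|$. Orthogonality gives
$$D^2=\varepsilon^2\gamma^2+\|\zeta\|^2.\tag{B.1}$$
Since $q(Z)=X-S^{-1}(Z)+\theta\zeta$ and $S^{-1}$ is 2-Lipschitz,
$$\|q(Z)\|\le3D.\tag{B.2}$$

### B.1 Dirichlet Energy on a Contact Set

The next lemma is a weighted form of the Alexandrov-Bakelman-Pucci contact argument. Set $t=1/(12d)$, $J=\int|\nabla g|^2$, and
$$\Gamma_s=\Big\{x:\ g(x+y)\le g(x)+\nabla g(x)\cdot y+\frac{|y|^2}{2s}\ \text{ for all }y\in\mathbb R^d\Big\}.$$

**Lemma B.1.** We have
$$\int|\nabla g^t|^2\le\frac43J,\qquad\int(g^t-g)\le\frac{2t}3J,\qquad\int_{\Gamma_{t/2}}|\nabla g|^2\ge\frac12J.$$

*Proof.* Suppose that $g^s$ is differentiable at $z$ and that $x$ attains the maximum defining $g^s(z)$. Then $x\in\Gamma_s$, $z=x-s\nabla g(x)$ and $\nabla g^s(z)=\nabla g(x)$. Almost everywhere on $\Gamma_s$, the eigenvalues of $I-s\nabla^2g$ lie in $[0,1+3s/2]$. The area formula gives
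$$\int|\nabla g^s|^2\le(1+3s/2)^d\int_{\Gamma_s}|\nabla g|^2.\tag{B.3}$$
The Hopf-Lax function $g^s(z)$ is Lipschitz in $(s,z)$ and solves $\partial_sg^s=|\nabla g^s|^2/2$ almost everywhere [4, §3.3]. Hence
$$2\int(g^t-g)=\int_0^t\!\int|\nabla g^s|^2\,ds.\tag{B.4}$$
Since $(1+3t/2)^{d+1}\le e^{1/4}\le4/3$, the first two claims follow.

Semiconvexity gives $g^t-g\ge t|\nabla g|^2/(2+3t)$. Also, $\Gamma_s\subseteq\Gamma_{t/2}$ for $s\ge t/2$. Splitting (B.4) at $t/2$ and using (B.3), we get
$$\frac{tJ}{1+3t/2}\le(1+3t/2)^d\,\frac t2\Big(J+\int_{\Gamma_{t/2}}|\nabla g|^2\Big).$$
This gives the third claim. □

### B.2 The Conditional Variance

**Lemma B.2.** If $\mu\in\mathcal D_M$, then $\|\zeta\|^2\le D^2/2$. Consequently, $D^2\le2\varepsilon^2\gamma^2$.

*Proof.* We bound $\|\zeta\|^2$ in terms of $J$, and then $J$ in terms of $D^2$.

*Step 1.* By (A.2), $\nabla u(X+\theta\zeta)=Z$ and $u(X+\theta\zeta)=u(X)+\theta m\cdot\zeta+\theta|\zeta|^2/2$. The supporting plane of $u$ at $X+\theta\zeta$ and the bound $\nabla^2u_0\preceq\frac32I$ give, for all $y$,
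$$g(X+y)-g(X)\ge(Z-S(X))\cdot y-\tfrac34|y|^2-\tfrac\theta2|\zeta|^2.$$
Subtract $|y|^2/(2t)$ and maximize over $y$. As $2+3t\le9/4$,
$$(g^t-g)(X)\ge\tfrac{4t}9|Z-S(X)|^2-\tfrac\theta2|\zeta|^2.$$
Now condition on $X$. Since $\mathbb E[|Z-S(X)|^2\mid X]\ge v(X)$ and $\theta\le2t/9$, we obtain $v\le3(g^t-g)/t$.

By (A.3) and the convexity of $u$, we have $\mathbf 1_{\{v>0\}}\le\theta\Delta u$ almost everywhere. The density bound therefore yields
$$\|\zeta\|^2=\int v\,d\mu\le\frac{3\theta M}t\int(g^t-g)\Delta u.$$
Use $\Delta u\le\Delta g+3d/2$, integrate by parts, and apply Lemma B.1:
$$\int(g^t-g)\Delta u\le J-\int\nabla g^t\cdot\nabla g+\frac{3d}2\int(g^t-g)\le\Big(1+\sqrt{4/3}+\frac1{12}\Big)J\le3J.$$
Thus
$$\|\zeta\|^2\le108\,d\,\theta MJ.\tag{B.5}$$

*Step 2.* Let $x\in\Gamma_{t/2}$, and suppose that $\psi$ is differentiable at $z=S(x)$. This holds for almost every such $x$. Consider
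$$\Omega=\max_y\{u(x)-u(y)+z\cdot(y-x)\}.$$
Since $2/t+3/2\le26d$, we have $u(y)\le u(x)+\nabla u(x)\cdot(y-x)+13d|y-x|^2$ for all $y$. As $\nabla u(x)-z=\nabla g(x)$, it follows that
$$\Omega\ge\frac{|\nabla g(x)|^2}{52d}.$$
On the other hand, the maximum is attained at $y=\nabla\psi(z)=x+q(z)$. Convexity of $u$ then gives $\Omega\le-\nabla g(x)\cdot q(z)$. Hence
$$|\nabla g(x)|\le52d\,|q(S(x))|.$$
By Lemma B.1, the change of variables $z=S(x)$, the bound $\rho\ge1/B_0$ and (B.2),
$$J\le2(52d)^2\int|q\circ S|^2\le2(52d)^2B\,\|q(Z)\|^2\le18(52d)^2BD^2.$$
Together with (B.5), this gives $\|\zeta\|^2\le6\cdot10^6d^3BM\theta D^2\le D^2/2$. The last claim follows from (B.1). □

### B.3 Conclusion of the Proof

Let $V_\varepsilon(z)=\min_x\{V(x)+|x-z|^2/(2\varepsilon)\}$, let $\rho_V\propto e^{-V_\varepsilon/\tau}$, and let $\Phi_*=-\tau\log\int e^{-V_\varepsilon/\tau}$. Write $\mathsf K=\mathrm{KL}(\rho\|\rho_V)$.

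The uniform measure has log-Sobolev constant $4\pi^2$, and $\operatorname{osc}V_\varepsilon\le\omega$. The perturbation lemma of [8] and the transport inequality of [18] give, with $\alpha=4\pi^2e^{-\omega/\tau}$,
$$\frac\alpha2\mathcal W_2^2(\rho,\rho_V)\le\mathsf K\le\frac1{2\alpha}\int\Big|\nabla\log\frac\rho{\rho_V}\Big|^2\rho.\tag{B.6}$$

We have $V(x)+|x-z|^2/(2\varepsilon)=V_\varepsilon(z)+c(x,z)/\varepsilon$, where $c(x,z)=u_0(x)+u_0^*(z)-x\cdot z$. The Hessian bounds on $u_0$ imply
$$\tfrac13|z-S(x)|^2\le c(x,z)\le|z-S(x)|^2.$$
Equality in (A.1) reads $\Phi_V(\mu)-\Phi_*=\mathbb Ec(X,Z)/\varepsilon-\theta\|\zeta\|^2/(2\varepsilon)+\tau\mathsf K$. Since $\theta\le1/6$, every $\mu\in\mathcal M$ satisfies
$$\frac{D^2}{4\varepsilon}+\tau\mathsf K\le\Phi_V(\mu)-\Phi_*\le\frac{D^2}\varepsilon+\tau\mathsf K.\tag{B.7}$$

*The minimizer.* Let $\mu_V=(S^{-1})_\sharp\rho_V$, which has a continuous positive density. Applying (A.1) to $X\sim\mu_V$ and $Z=S(X)$ gives $\Phi_V(\mu_V)\le\Phi_*$, so $\mu_V$ is a minimizer. For general $\mu$,
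$$\mathcal W_2(\mu,\mu_V)\le\|X-S^{-1}(Z)\|+2\mathcal W_2(\rho,\rho_V)\le2D+2\sqrt{2\mathsf K/\alpha}.$$
By Cauchy-Schwarz and (B.7), the square of the right side is at most $(16\varepsilon+8/(\alpha\tau))(\Phi_V(\mu)-\Phi_*)$. This proves (4.1) and uniqueness.

*The PL inequality.* Since $\varepsilon\nabla V_\varepsilon=\mathrm{id}-S^{-1}$, we have $\nabla\log(\rho/\rho_V)=q/(\varepsilon\tau)$. For $\mu\in\mathcal D_M$, combine (B.7), (B.6), (B.2) and Lemma B.2:
$$\Phi_V(\mu)-\Phi_*\le\Big(\frac1\varepsilon+\frac9{2\alpha\tau\varepsilon^2}\Big)D^2\le\Big(2\varepsilon+\frac9{\alpha\tau}\Big)\gamma^2\le\frac{\gamma^2}{2\xi}.$$

*The equilibrium.* The function $F$ is continuous and convex-concave on a product of compact convex sets, so it has a saddle point. Saddle points are interchangeable and best responses are unique, so there is only one. Each of its strategies has the form $\mu_V$.

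Take $V=\int k(\cdot,y)\,d\nu^*(y)$. Let $\mu$ be uniform on the cube of side $(1+\ell/\tau)^{-1/2}$ centered at a minimum point of $V$. By (3.3),
$$\int V\,d\mu^*\le\int V\,d\mu+\tau H(\mu)\le\min V+\frac{d\tau}{24}+\frac{d\tau}2\log(1+\ell/\tau).$$
Adding the corresponding bound for the other player gives (4.2). □

## C Proof of Convergence

### C.1 Proof of Theorem 4.3

By Proposition 3.3, all iterates from round $n_0$ onward, including the inner ones, lie in $\mathcal D_M$. The upper bound in Proposition 3.2 holds for $\Phi_V$ with constant $1/\varepsilon+\ell\le3/(2\varepsilon)$. Hence a step of size $\eta\le\varepsilon/3$ with gradient norm $\gamma$ decreases $\Phi_V$ by at least $\frac34\eta\gamma^2$. By Theorem 4.2, the inner loop multiplies the suboptimality of $\nu$ by at most $(1-\xi\eta^\nu)^K\le1/8$.

Fix $n\ge n_0$, and write $(\mu,\nu)=(\mu_n,\nu_n)$, $\mu'=\mu_{n+1}$ and $\eta=\eta^\mu$. Let $\gamma$ be the gradient norm of $F(\cdot,\nu)$ at $\mu$, and set
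$$a=G(\mu)-\min G,\qquad b=G(\mu)-F(\mu,\nu),\qquad s=\ell\eta\gamma/\sqrt\xi.$$
Also let $\Delta=F(\mu',\nu)-F(\mu,\nu)\le-\frac34\eta\gamma^2$.

For any $\nu'$, put $b'=G(\mu)-F(\mu,\nu')$. Comparing $\nu$ and $\nu'$ with the best response to $\mu$ through (4.1) gives
$$\mathcal W_2(\nu,\nu')\le2(\sqrt b+\sqrt{b'})/\sqrt\xi.\tag{C.1}$$
The bound on the mixed derivatives of $k$ gives $|\iint k\,d(\mu'-\mu)\,d(\nu'-\nu)|\le\ell\,\mathcal W_2(\mu,\mu')\mathcal W_2(\nu,\nu')$. Since $\mathcal W_2(\mu,\mu')\le\eta\gamma$,
$$F(\mu',\nu')\le G(\mu)-b'+\Delta+2s(\sqrt b+\sqrt{b'})\le G(\mu)+\Delta+2s\sqrt b+s^2.$$
Maximizing over $\nu'$ yields
$$G(\mu')-\min G\le a-\tfrac34\eta\gamma^2+\tfrac b4+5s^2,\qquad G(\mu')-F(\mu',\nu)\le2b+2s^2.$$
The inner loop divides the second quantity by at least 8, and our stepsize ensures $6s^2\le\eta\gamma^2/4$. Therefore
$$\mathcal E(\mu_{n+1},\nu_{n+1})\le a+\tfrac b2-\tfrac12\eta\gamma^2.$$
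Because $\min F(\cdot,\nu)\le\min G$, the PL inequality gives $\gamma^2\ge2\xi(a-b)$. As $\xi\eta\le1/12$,
$$\mathcal E(\mu_{n+1},\nu_{n+1})\le(1-\xi\eta)a+(\tfrac12+\xi\eta)b\le(1-\xi\eta)\,\mathcal E(\mu_n,\nu_n).$$
By (3.3), $\mathcal E\le2\omega+d/(4\varepsilon)$ everywhere. This proves the upper bound.

For the lower bound, note that $F(\mu^*,\nu^*)=\min G\le F(\mu,\nu^*)\le G(\mu)$. Then (4.1) gives $\mathcal W_2^2(\mu,\mu^*)\le4a/\xi$. Taking $\nu'=\nu^*$ in (C.1), where $b'\le a$, gives $\mathcal W_2^2(\nu,\nu^*)\le8(a+b)/\xi$. □

### C.2 Proof of Corollary 4.4

Compare the particle run with the run started at $(\lambda,\lambda)$. The larger of the two players' distances is initially at most $\sqrt d\,N^{-1/d}$. By (2.2) for $R$ and the Hessian bound on $k$, each push multiplies it by at most $1+\eta^\nu(h+2\ell)$. Each round therefore multiplies it by at most $\Lambda=(1+\eta^\nu(h+2\ell))^{K+1}$. Take $n=\lfloor\log N/(2d\log\Lambda)\rfloor$ and apply Theorem 4.3 to the second run. □

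## D Proof of the Obstructions

### D.1 Proof of Theorem 4.1

(i) The measures $N^{-1}\sum_{i=1}^N\delta_{x_i}$ form a compact set, on which $\Phi$ attains its maximum at some $\mu_N$. This set is closed under pushforwards, so every directional derivative at $\mu_N$ vanishes. Any vector field on a finite set is the restriction of a smooth gradient, so $\nabla\Phi(\mu_N)=0$. The PL inequality now gives $\Phi(\mu_N)=\inf\Phi$. Thus $\Phi=\inf\Phi$ at all empirical measures, and these are dense.

(ii) The function $k(x,y)=F(\delta_x,\delta_y)$ is two-sided $\xi$-PL in the Euclidean sense, because restricting to Dirac measures can only reduce suboptimality. A PL function with Lipschitz gradient attains its infimum, since gradient descent has finite length (see §D.2).

We use the Danskin lemma of [17, Lemma A.5]. It states that if $k$ has a Lipschitz gradient and $-k(x,\cdot)$ is uniformly PL, then $\bar k(x)=\max_yk(x,y)$ has a Lipschitz gradient, equal to $\nabla_xk(x,y)$ at any maximizer $y$. For such $y$,
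$$|\nabla\bar k(x)|^2\ge2\xi\big(k(x,y)-\inf k(\cdot,y)\big)\ge2\xi\big(\bar k(x)-\inf\bar k\big).$$
So $\bar k$ has a minimizer $x^*$. Let $y^*$ maximize $k(x^*,\cdot)$. Both Wasserstein gradients of $F$ vanish at $(\delta_{x^*},\delta_{y^*})$. The PL inequalities over $\mathcal P_2(\mathbb R^d)$ then make this pair an NE. □

### D.2 Proof of Theorem 4.5

(i) Take $\Phi=R$ with $\ell=\omega=0$, $\varepsilon=1$, $\tau=d$ and $h=C_0d^3BM$. Then $B=e^{1/8}$, so $3B\le4\le M$. The minimizer is $\lambda$, and $L=h$ and $1/\xi\le9/2$. Propositions 3.2 and 3.3 and Theorem 4.2 give the claim.

(ii) Run gradient descent from $\mu\in\mathcal D_M$, with suboptimalities $e_n$ and gradient norms $\gamma_n$. Smoothness and the PL inequality give
$$e_n-e_{n+1}\ge\tfrac12\eta\gamma_n^2\ge\tfrac12\eta\gamma_n\sqrt{2\xi e_n}.$$
Hence $e_n\to0$ and $\eta\gamma_n\le\sqrt{8/\xi}\,(\sqrt{e_n}-\sqrt{e_{n+1}})$. The iterates converge to $\lambda$, and summing the step lengths gives
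$$\mathcal W_2^2(\mu,\lambda)\le\frac8\xi\big(\Phi(\mu)-\Phi(\lambda)\big)\le\frac{4\gamma_0^2}{\xi^2}.\tag{D.1}$$
If $\nabla\Phi(\pi)=0$, then (2.2) gives $\gamma_0\le L\,\mathcal W_2(\mu,\pi)$. By (D.1) and the triangle inequality,
$$\frac L\xi\ge\frac12\Big(\frac{\mathcal W_2(\pi,\lambda)}{\mathcal W_2(\pi,\mu)}-1\Big)\qquad\text{for }\mu\in\mathcal D_M\setminus\{\pi\}.\tag{D.2}$$

In general, let $\pi=\delta_x$ maximize $\Phi$ among Dirac measures, so that $\nabla\Phi(\pi)=0$. Let $\mu$ be uniform on the cube of side $M^{-1/d}$ centered at $x$. The ratio in (D.2) is $M^{1/d}$.

If $\Phi$ is translation invariant, let $\pi$ be uniform on $\{x_1=0\}$. Critical points of this shape appear for $\mathcal W_2^2$ in [16, Remark 2]. The field in (2.1) is unique, so invariance under translations along the hyperplane makes $\nabla\Phi(\pi)$ constant. Invariance under all translations makes its mean zero, so it vanishes. Let $\mu$ be uniform on $\{|x_1|\le1/(2M)\}$. Then $\mathcal W_2(\pi,\lambda)=1/\sqrt{12}$ and $\mathcal W_2(\pi,\mu)=1/(M\sqrt{12})$, and the ratio is $M$.

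(iii) Let $\mu^{(j)}=(1+\cos2\pi jx_1)\lambda\in\mathcal D_M$, where $\pi$ now denotes the number. Testing against $\cos(2\pi jx_1)/(2\pi j)$ gives $\mathcal W_2(\mu^{(j)},\lambda)\ge1/(4\pi j)$. If $\Phi$ had the stated form, two integrations by parts would give
$$\Phi(\mu^{(j)})-\Phi(\lambda)\le\frac1{(2\pi j)^2}\sup_{f\in\mathcal G}\Big|\int\partial_1^2f\,\cos2\pi jx_1\Big|=o(j^{-2}).$$
The last step holds because the Riemann-Lebesgue lemma is uniform on relatively compact subsets of $C(\mathbb T^d)$. This contradicts (D.1). □
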